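# Sharp Small-Ball Asymptotics for the Dirichlet Process: Applications in Minimax Optimal Goodness-of-Fit Testing with the Relative Belief Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian goodness-of-fit (GOF) testing is attractive because it can give evidence for a model as well as against it. One approach puts a Dirichlet process (DP) prior on the data distribution and accepts the model when the data raise the probability that the maximum mean discrepancy (MMD) from the model is small. It has not been known which alternatives this relative belief (RB) test detects as the neighbourhood shrinks. We prove a Bernstein–von Mises theorem with relative error for exponentially small balls under the DP, and obtain from it an expansion of the RB ratio. With a Gaussian kernel of any fixed bandwidth and suitable hyperparameters, the rule "accept if RB > 1" attains the minimax separation rate over sufficiently smooth Sobolev classes, and it can adapt to their smoothness. The frequentist MMD test with the same kernel attains no polynomial rate. Our hyperparameters differ from current advice. The prior concentration is much larger than the sample size, and the neighbourhood is not shrunk to a point, where the ratio has a weak limit that does not depend on the data.

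## 1. Introduction

Fazeli-Asl, Zhang and Lin (2023) proposed a Bayesian nonparametric GOF test for models that can be simulated but have no tractable likelihood. They centre a DP prior at the model and compare the prior and posterior densities of the MMD at zero. In their simulations the resulting RB test often makes fewer errors than the frequentist MMD test.

The available theory does not say whether such an advantage is real. The consistency result they invoke, Proposition 6 of Al-Labadi and Evans (2018), concerns a fixed neighbourhood of the model, and alternatives inside it are eventually accepted. The neighbourhood must therefore shrink. Once it is much smaller than the posterior spread, the RB ratio is a quotient of two exponentially small probabilities, which ordinary limit theorems cannot evaluate.

In this paper, we evaluate both probabilities up to a factor $1+o(1)$. A very small ball constrains many eigendirections of the kernel at once, and the posterior weights these directions almost equally, however different their eigenvalues are. The RB ratio thus removes the insensitivity of the MMD to fine structure. This yields minimax optimality at the Bayesian threshold $1$, without simulating a null distribution.

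Section 2 reviews earlier work. Section 3 states the small-ball theorem, and Section 4 applies it to the RB ratio. Section 5 contains the main statistical result, Theorem 4. Section 6 discusses limitations. All proofs are in the supplementary material.

## 2. Previous Work

### 2.1 Maximum Mean Discrepancy Measure and Minimax Testing

Let $X_1,\dots,X_n$ be i.i.d. from $P$ on $\mathfrak X$, and consider the hypothesis $P=H$. Let $k$ be a bounded measurable kernel with separable reproducing kernel Hilbert space $\mathcal H_k$. Put $\mu_P=\int k(x,\cdot)\,dP(x)$ and $\mathrm{MMD}(P,H)=\|\mu_P-\mu_H\|$ (Gretton et al., 2012).

For $s$-smooth densities in dimension $d$, the minimax $L^2$ separation rate is $n^{-2s/(4s+d)}$ (Ingster, 1987; Li and Yuan, 2024). When $s$ is unknown, the benchmark replaces $n$ by $n/\sqrt{\log\log n}$ (Ingster, 2000).

The MMD test with a fixed kernel is suboptimal. One remedy shrinks the bandwidth (Li and Yuan, 2024). Another explicitly inverts a regularized covariance operator (Harchaoui et al., 2007; Balasubramanian et al., 2021; Hagrass et al., 2024). Hagrass and Sriperumbudur (2026) obtain Sobolev rates by regularizing a fixed Matérn kernel, while their analysis of the Gaussian kernel uses a shrinking bandwidth.

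### 2.2 Bayesian Methods: the Dirichlet Process and Relative Belief

If $F\sim DP(a,H)$, the posterior is a DP with shape measure $aH+\sum_i\delta_{X_i}$ (Ferguson, 1973). For a tolerance $\delta>0$, define

$$
B_\delta=\{F:\mathrm{MMD}(F,H)\le\delta\},\qquad
RB_{a,\delta}=\frac{\Pi(B_\delta\mid X_{1:n})}{\Pi(B_\delta)}. \tag{1}
$$

Values above $1$ are evidence for the model (Evans, 2015). The RB ratio at zero is defined by letting $\delta\to0$. Fazeli-Asl et al. (2023) approximate it by taking $\delta$ to be the 5% prior quantile, and they recommend $a<n/2$.

The closest optimality result is due to Salomond (2018). He attains the minimax rate in the white noise model with known smoothness, using a truncated Gaussian prior and the posterior law of a distance.

For the DP, Bernstein–von Mises theorems control additive errors (Lo, 1983; Ray and van der Vaart, 2021). Large deviation principles (Ganesh and O'Connell, 2000) and small-ball bounds (Nguyen, 2016) work on the logarithmic scale. Neither accuracy suffices for (1).

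## 3. A Small-Ball Theorem for the DP

Let $\alpha$ be a finite measure of mass $A$, and let $\psi$ be a bounded measurable map into a separable Hilbert space. Both vary along a sequence. Define

$$
b=\int\psi\,d\alpha,\qquad C=\int\psi\otimes\psi\,d\alpha,\qquad M=I+C,\qquad \Lambda_M=\log\det M,
$$

$$
D=\operatorname{tr}(CM^{-1}),\qquad Q=\langle b,M^{-1}b\rangle,\qquad \ell=\sup_x\langle\psi(x),M^{-1}\psi(x)\rangle,
$$

$$
x_0=D+\|M^{-1}b\|^2,\qquad \tau^2=2\operatorname{tr}(C^2M^{-2})+4\langle b,CM^{-3}b\rangle .
$$

Call the sequence *regular of order* $K$ if $K\to\infty$, $D+Q=O(K)$, $\ell K\to0$, and $C$ has at least $K$ eigenvalues above a fixed positive constant. In this case $x_0\asymp\tau^2\asymp K$.

**Theorem 1.** *Let the sequence be regular of order $K$, and assume*

$$
\ell\,\{\Lambda_M+(1+Q)(K+Q^2)\}\to0. \tag{2}
$$

*Let $F\sim DP(A,\alpha/A)$, $U=\|A\int\psi\,dF\|^2$ and $G\sim N(0,C)$. Then, for $x=x_0+o(K)$,*

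*i.* $\Pr(U\le x)\,/\,\Pr(\|G+b\|^2\le x)\to1$,

*ii.*
$$
\log\Pr(U\le x)=\frac{x-\Lambda_M-Q}{2}-\frac12\log\frac{\pi\tau^2}{2}-(1+o(1))\frac{(x-x_0)^2}{2\tau^2}+o(1).
$$

For a centred ball with $\ell\asymp K/A$ and $\Lambda_M\asymp K$, condition (2) reads $K^2=o(A)$. This is the natural boundary. For $K=o(A)$, Stirling's formula shows that the symmetric Dirichlet density on $K$ cells differs at its centre from the Gaussian density by the factor $\exp\{-(1+o(1))K^2/(12A)\}$.

## 4. Constructing an Optimal GOF Test with RB Ratio

We first explain why we keep a positive tolerance. The following result parallels the finding of Carota and Parmigiani (1996) that DP Bayes factors can depend on the data only through ties.

**Theorem 2.** *Let $\mathfrak X$ be a compact metric space, $k$ continuous and characteristic, and $H$ nonatomic. Fix $a$ and $n$, and put $c_{a,n}=\prod_{i=0}^{n-1}(1+i/a)$. For every continuous $f$ on $\mathfrak X^n$,*

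$$
\int f\,RB_{a,\delta}\,dH^n\to c_{a,n}\int f\,dH^n\qquad\text{as }\delta\to0 .
$$

Thus $E_PRB_{a,\delta}\to c_{a,n}$ for every $P$ with a continuous density with respect to $H$, whether or not $P=H$. If the ratio converges in $L^1(H^n)$, its limit is this constant.

To choose the tolerance, put $\varphi(x)=k(x,\cdot)-\mu_H$ and $\Sigma=E_H\,\varphi\otimes\varphi$, with eigenvalues $\lambda_j$. For $\lambda>0$, let

$$
\zeta=(\Sigma+\lambda)^{-1/2}\varphi,\qquad W=\Sigma(\Sigma+\lambda)^{-1},\qquad N_1=\operatorname{tr}W,\qquad N_2=\operatorname{tr}W^2,
$$

$$
K=\#\{j:\lambda_j\ge\lambda\},\qquad \Lambda=\log\det(I+\Sigma/\lambda),\qquad \kappa=\sup_x\|\zeta(x)\|^2 .
$$

Note that $K/4\le N_2\le N_1\le\kappa$. Given $a$ and $\lambda$, we take

$$
g=\frac{n}{a+n},\qquad R=N_1+g(N_1-N_2),\qquad \delta^2=\frac{\lambda R}{a+n}. \tag{3}
$$

The expansion involves the statistics

$$
T_n=\frac1n\Big\|\sum_i\zeta(X_i)\Big\|^2,\qquad T_n'=\frac1n\Big\|(I-W)^{1/2}\sum_i\zeta(X_i)\Big\|^2 .
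$$

We also write $\rho^2=\|E_P\zeta\|^2$ and $\chi^2=\int(dP/dH-1)^2dH$, so that $\rho^2\le\chi^2$.

**Theorem 3.** *Let $a$, $\lambda$ and $P$ depend on $n$, with $dP/dH$ uniformly bounded and $\delta$ given by (3). Assume that $K\to\infty$, $N_1=O(K)$, $c/\sqrt K\le g\le1-c$ for some $c>0$, and*

$$
\varepsilon_n:=\frac{\kappa(\Lambda+g^3K^3)}{a+n}\to0. \tag{4}
$$

*i. If $g\to0$ and $n\chi^2=O(K)$, then*

$$
\log RB_{a,\delta}=\frac{g^2}{4}(2N_1-N_2)-\frac g2(T_n-N_1)-\frac{g^2(T_n'-N_1+N_2)^2}{4N_2}+o_P(g^2K). \tag{5}
$$

*The term containing $T_n'$ is $o_P(g^2K)$ when $n\chi^2=o(K)$.*

*ii. If $g\to0$, there is a constant $B_1$ such that, for large $n$, $n\rho^2\ge B_1K$ implies $E_PRB_{a,\delta}\le e^{-gK}$.*

*iii. If $a\asymp n$ and $n\chi^2=o(K)$, then $\log RB_{a,\delta}\ge g^2N_1/4-o_P(K)\to\infty$.*

The statistic $T_n$ is the regularized MMD of Section 2.1. It appears in (5) although the ball in (1) uses the ordinary MMD.

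This statistic responds to signals of size $n\rho^2\asymp\sqrt K$. By part (iii), a choice such as $a=n/2$ gives strong evidence *for* the null at all signals of size $o(K)$. The first two terms of (5) balance when $a\asymp n\sqrt K$. The prior variance $1/a$ in each direction then matches that of Ingster's least favourable prior.

## 5. Kernel Settings and Minimax Optimality

Let $\mathfrak X=[0,1]^d$, and let $H$ have a density $h$ that is bounded and bounded away from zero. The alternatives are

$$
\mathcal P(s,L,r)=\{P\text{ with density }p:\ \|p-h\|_{W^{s,2}}\le L,\ \|p-h\|_2\ge r\}.
$$

We use either of the following kernels. Neither depends on $n$.

| Kernel | $\lambda(J)$ | $s_*$ |
|---|---|---|
| Gaussian, $\exp(-\lVert x-y\rVert^2/2\sigma^2)$, any $\sigma>0$ | $J^{-J}$ | $\max(5d/4,\ d+1/2)$ |
| Matérn, with $\mathcal H_k=W^{\beta,2}$, $\beta>d/2$ | $J^{-2\beta}$ | $3d/4$ |

For an integer $J$ and $c>0$, let $RB(J,c)$ denote (1) with $a=nJ^{d/2}/c$, $\lambda=\lambda(J)$, and $\delta$ given by (3).

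**Theorem 4.** *Fix $L>0$.*

*i. (Minimax rate.) Let $s>s_*$ and $J=\lceil n^{2/(4s+d)}\rceil$. For every $\eta>0$ there are $c,B>0$ such that, with $r_n=Bn^{-2s/(4s+d)}$,*

$$
\limsup_n\Big[{\Pr}_H\{RB(J,c)\le1\}+\sup_{P\in\mathcal P(s,L,r_n)}{\Pr}_P\{RB(J,c)>1\}\Big]\le\eta .
$$

*ii. (Adaptation.) Let $s_*<s_1<s_2$ and $n_*=n/\sqrt{\log\log n}$. Accept the model if $RB(J,c\sqrt{\log\log n})>1$ for every power of two $J$ in $[\frac12n_*^{2/(4s_2+d)},\,n_*^{2/(4s_1+d)}]$. For large enough $c$, the type I error tends to zero. For each $s\in[s_1,s_2]$ and large enough $B$, the type II error tends to zero uniformly over $\mathcal P(s,L,Bn_*^{-2s/(4s+d)})$.*

*iii. (Simulated models.) Parts (i) and (ii) remain true if the ball in (1) is centred at the empirical distribution of $m\ge n^2$ independent draws from $H$.*

*iv. (Frequentist counterpart.) For the Gaussian kernel, consider the test that rejects when the empirical $\mathrm{MMD}^2$ exceeds a fixed quantile of its null distribution. For all $s,\epsilon>0$, its power tends to its level along some sequence $P_n\in\mathcal P(s,L,n^{-\epsilon})$.*

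## 6. Conclusion

The DP-based RB test can outperform the frequentist MMD test in a strong sense. With the same Gaussian kernel, the former attains the minimax rate and the latter attains no polynomial rate. The gain comes from choosing the concentration and the tolerance jointly.

Our results concern the exact DP and exact probabilities. These probabilities are exponentially small, so counting Monte Carlo draws in the ball is not an efficient way to compute them. Formula (5) gives an explicit approximation near the null. We have not treated $s\le s_*$, composite hypotheses, or pointwise convergence in Theorem 2.

# Supplementary Material

## A. Technical Proofs

### A.1 Preliminaries

The symbols $c$ and $B$ denote positive constants that may change. Our asymptotic statements hold along arbitrary sequences, so they are uniform over any family on which their hypotheses hold uniformly.

Let $\Gamma$ be the gamma process with shape measure $\alpha$. Its mass $Z=\Gamma(\mathfrak X)$ is $\mathrm{Gamma}(A,1)$ and is independent of $F=\Gamma/Z\sim DP(A,\alpha/A)$. For bounded $u$ with $\inf\operatorname{Re}u>-1$,

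$$
E e^{-\int u\,d\Gamma}=e^{-\int\log(1+u)\,d\alpha}. \tag{6}
$$

For real $u$, tilting by $e^{-\int u\,d\Gamma}$ therefore changes the law of $\Gamma$ into that of $\Gamma/(1+u)$.

Put $S=\int\psi\,d\Gamma$, $S^\circ=S-b$ and $V=\|S\|^2=U(Z/A)^2$. Since $\Pr(Z\le A)\ge1/2$,

$$
\Pr(U\le x)\le2\Pr(V\le x). \tag{7}
$$

With $\xi=M^{-1/2}\psi$ we have $\int\xi\otimes\xi\,d\alpha\preceq I$, and hence

$$
\Big\|\int f\xi\,d\alpha\Big\|^2\le\int f^2d\alpha. \tag{8}
$$

We use the following published results.

- **(T1)** If $t$ is standard Gaussian, $f_i\ge0$, $c_i>0$, and unit vectors $e_i$ satisfy $\sum c_i\,e_i\otimes e_i\preceq I$, then $E\prod f_i(\langle t,e_i\rangle)^{c_i}\le\prod\{Ef_i(t_1)\}^{c_i}$. This is the Brascamp–Lieb inequality in the form of Ball (1989).
- **(T2)** If independent centred self-adjoint operators satisfy $\|Y_j\|\le y$ and $\sum EY_j^2\preceq\mathcal V$, then, for $t\ge\|\mathcal V\|^{1/2}+y$,
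$$\Pr\Big(\Big\|\sum Y_j\Big\|\ge t\Big)\lesssim\frac{\operatorname{tr}\mathcal V}{\|\mathcal V\|}\exp\Big(-\frac{t^2}{2\|\mathcal V\|+2yt/3}\Big)$$
(Tropp, 2015, Chapter 7; Minsker, 2017).
- **(T3)** If independent centred vectors satisfy $\|Y_j\|\le y$ and $\|\sum EY_j\otimes Y_j\|\le v^2$, then $\|\sum Y_j\|\lesssim E\|\sum Y_j\|+v\sqrt t+yt$ with probability at least $1-e^{-t}$ (Bousquet, 2002).
- **(T4)** Marginals of log-concave functions are log-concave (Prékopa, 1973). Log-concave densities converging weakly to the standard normal density $\phi$ converge to it uniformly (Cule and Samworth, 2010, Proposition 2).

### A.2 Proof of Theorem 1

Exponential tilting is the classical route to Gaussian small-ball asymptotics (Lifshits, 1997). Here the coordinates of $S$ are dependent, so both the Laplace transform and the local limit theorem need new arguments. The first lemma combines Fourier inversion with (T1), an idea of Ball (1989) also used by Rudelson and Vershynin (2015).

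**Lemma 5.** *For a vector $h$, put $Q_h=\langle h,M^{-1}h\rangle$.*

*i. If $\ell(1+D)\to0$, then $\sup_hEe^{-\|S^\circ+h\|^2/2}\le(1+o(1))e^{-\Lambda_M/2}$.*

*ii. If $\ell(1+Q_h)(1+D+Q_h^2)\to0$, then*

$$
Ee^{-\|S^\circ+h\|^2/2}\sim e^{-(\Lambda_M+Q_h)/2}=Ee^{-\|G+h\|^2/2}.
$$

**Proof.** Approximate $\psi$ pointwise by simple functions with values in its range. We may then assume that the space is finite-dimensional and that $\psi$ takes nonzero values $\psi_i$ on sets of mass $\alpha_i$.

Write $e^{-\|y\|^2/2}$ as a Gaussian Fourier integral and apply (6). This gives

$$
Ee^{-\|S^\circ+h\|^2/2}=e^{-\Lambda_M/2}\,E[e^{Y}\cos\theta],
$$

where $t\sim N(0,M^{-1})$, $y_i=\langle t,\psi_i\rangle$, and

$$
Y=\tfrac12\sum_i\alpha_i\{y_i^2-\log(1+y_i^2)\}\ge0,\qquad
\theta=\langle t,h\rangle+\sum_i\alpha_i(\arctan y_i-y_i).
$$

The variance of $y_i$ is $\ell_i=\|\xi_i\|^2\le\ell$, and $\sum\alpha_i\ell_i=D$. Apply (T1) with $e_i=\xi_i/\sqrt{\ell_i}$, $c_i=\alpha_i\ell_i$ and

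$$
f_i(y)=e^{y^2/2}(1+\ell_iy^2)^{-1/(2\ell_i)}.
$$

The Gaussian mean of $f_i$ is $(2\pi)^{-1/2}\int(1+\ell_iy^2)^{-1/(2\ell_i)}dy$. By the beta integral and Stirling's formula, this is $1+O(\ell_i)$. Hence $Ee^Y\le e^{O(\ell D)}$, which proves (i).

The sum in $\theta$ is odd in $t$. By (8), its gradient with respect to $M^{1/2}t$ has squared norm at most $\sum\alpha_iy_i^4$. The Gaussian Poincaré inequality gives $E\theta^2\le2Q_h+6\ell D$. Since $e^Y\cos\theta\ge1-\theta^2/2-(e^Y-1)$, part (ii) follows when $Q_h\to0$.

For general $h$, put $v=M^{-1}h$ and $u=\langle v,\psi\rangle$. Then $\sup u^2\le\ell Q_h\to0$ and $\int u^2d\alpha\le Q_h$. Use the identity

$$
-\|y\|^2/2=\|v\|^2/2-\langle v,y\rangle-\|y-v\|^2/2 \tag{9}
$$

and tilt by $u$. With $S_1^\circ$ the centred integral of $\psi_1=\psi/(1+u)$, we obtain

$$
Ee^{-\|S^\circ+h\|^2/2}
=\exp\Big[\tfrac12\|v\|^2-Q_h+\int\{u-\log(1+u)\}d\alpha\Big]\,Ee^{-\|S_1^\circ+r\|^2/2},
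$$

where $r=\int\psi\,u^2(1+u)^{-1}d\alpha$.

The exponent in brackets is $-Q_h/2+O(\ell^{1/2}Q_h^{3/2})$. By (8), $\langle r,M^{-1}r\rangle\lesssim\ell Q_h^2\to0$. If $M_1$ is the operator associated with $\psi_1$, the trace norm of $M^{-1/2}(M_1-M)M^{-1/2}$ is

$$
O\Big(\int|u|\,\|\xi\|^2d\alpha\Big)=O(\sqrt{\ell DQ_h})\to0.
$$

The case already proved therefore applies to $(\psi_1,r)$, and $\log\det M_1=\Lambda_M+o(1)$. ∎

Let $\mathcal L=Ee^{-V/2}$, and let $\nu$ be the law with density $e^{-V/2}/\mathcal L$.

**Lemma 6.** *For any regular sequence, there are $x_*$ and $\tau_*^2\asymp K$ such that $(V-x_*)/\tau_*\Rightarrow N(0,1)$ under $\nu$.*

**Proof.** Maximize the concave function $\int\log(1+\langle v,\psi\rangle)d\alpha-\|v\|^2/2$ over $y^2:=\langle v,Mv\rangle\le25Q$. On this set $u=\langle v,\psi\rangle$ is uniformly $o(1)$, so the function is at most $y\sqrt Q-y^2/4$. If $Q>0$, this is negative on the boundary. The maximizer is then interior and satisfies

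$$
v=\int\psi(1+u)^{-1}d\alpha,\qquad\|v\|^2=O(K).
$$

If $Q=0$, the same holds with $v=0$.

By (9), the law of $S$ under $\nu$ is that of $S_1^\circ+v$ weighted by $e^{-\|S_1^\circ\|^2/2}$, where again $\psi_1=\psi/(1+u)$. Consequently,

$$
E_\nu e^{-\theta V/2}=\frac{E\exp\{-\|S_1^\circ\|^2/2-\theta\|S_1^\circ+v\|^2/2\}}{E\exp\{-\|S_1^\circ\|^2/2\}}.
$$

Let $\theta=O(K^{-1/2})$. Completing the square in the numerator gives the map $\sqrt{1+\theta}\,\psi_1$ and the shift $\theta v/\sqrt{1+\theta}$, whose norm is bounded. Since $\ell K\to0$, Lemma 5(ii) allows us to replace $S_1^\circ$ by a Gaussian vector with the same covariance $C_1$ in both expectations. Thus

$$
E_\nu e^{-\theta V/2}\sim Ee^{-\theta\|G_1+v\|^2/2},\qquad G_1\sim N(0,W_1),\quad W_1=C_1(I+C_1)^{-1}.
$$

The variance of $\|G_1+v\|^2$ is $2\operatorname{tr}W_1^2+4\langle v,W_1v\rangle\asymp K$. As $\|W_1\|\le1$, the second derivative of its log-Laplace transform at $\theta$ is $1+O(\theta)$ times its value at zero. The standardized Laplace transform therefore converges to that of $N(0,1)$. ∎

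We need a local version of this limit. The function

$$
p(x)=\frac{e^{-x/2}\Pr(V\le x)}{2\mathcal L} \tag{10}
$$

is the density, under $\nu$, of $V$ plus an independent $\chi^2_2$ variable. In particular, $p\le1/2$. We control $p$ by writing the gamma process as a mixture of log-concave laws.

**Lemma 7.** *Under the assumptions of Theorem 1, $\sup_y|\tau p(x_0+\tau y)-\phi(y)|\to0$.*

**Proof.** *Step 1: weak convergence.* Let $c_j$ be the eigenvalues of $C$ and $b_j$ the corresponding coordinates of $b$. Put

$$
\Phi(z)=\log Ee^{-z\|G+b\|^2/2}=-\frac12\sum_j\Big\{\log(1+zc_j)+\frac{zb_j^2}{1+zc_j}\Big\}.
$$

Then $\Phi'(1)=-x_0/2$, $\Phi''(1)=\tau^2/4$, and $\Phi''(z)\sim\Phi''(1)$ whenever $z\to1$. Lemma 5(ii) gives $Ee^{-zV/2}\sim e^{\Phi(z)}$ for such $z$. Hence $(V-x_0)/\tau\Rightarrow N(0,1)$ under $\nu$, and $\mathcal L\ge e^{-\Lambda_M/2-O(K)}$.

*Step 2: decomposition.* Since $D\le\ell A$, we have $K^2/A\to0$. Put $N=\lfloor A\rfloor$ and $\gamma=A/N\in[1,2]$. Write $\Gamma=\sum_{j=1}^NZ_jF_j$, with independent $Z_j\sim\mathrm{Gamma}(\gamma,1)$ and $F_j\sim DP(\gamma,\alpha/A)$.

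Condition on $\omega=(F_j)$. Then $S=\sum Z_j\psi_j$, where $\psi_j=\int\psi\,dF_j$. This is again a gamma integral, and we mark its quantities by the subscript $\omega$. The DP covariance formula gives

$$
Eb_\omega=b,\qquad EC_\omega=\frac{C+\gamma\,b\otimes b/A}{1+\gamma},\qquad C/3\preceq EC_\omega\preceq C.
$$

Put $\xi_j=M^{-1/2}\psi_j$, so that $\|\xi_j\|^2\le\ell$. For a small fixed $\eta$, define

$$
\Omega_1=\Big\{\|M^{-1/2}(C_\omega-EC_\omega)M^{-1/2}\|\le\eta,\ \ \gamma\sum\|\xi_j\|^2\le2D\Big\}.
$$

Apply (T2) with $y=2\ell$ and $\mathcal V=2\ell CM^{-1}$, together with the scalar Bernstein inequality. This gives $\Pr(\Omega_1^c)\lesssim Ke^{-c/\ell}$. Because $K\lesssim\Lambda_M=o(1/\ell)$,

$$
\nu(\Omega_1^c)\le\Pr(\Omega_1^c)/\mathcal L=o(1/K).
$$

On $\Omega_1$ we have $C_\omega\succeq C/3-\eta M$. Thus $M_\omega\succeq M/4$, $\ell_\omega\le4\ell$ and $D_\omega\le8D$. Also, $C_\omega$ has $K$ eigenvalues bounded away from zero. The $j$th eigenvalue of $M_\omega$ is at least $\max\{1,(1+c_j)/4\}$, so

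$$
\log\det M_\omega\ge\Lambda_M-\sum_j\min(c_j,\log4)\ge\Lambda_M-O(K).
$$

Lemma 5(i) now gives $\mathcal L_\omega/\mathcal L\le e^{O(K)}$ on $\Omega_1$. This ratio is the density of $\omega$ under $\nu$.

Next apply (T3) to $\gamma(\xi_j-E\xi_j)$. The expected norm of the sum is at most $\sqrt{2D}$, and we may take $v^2=2$ and $y=4\sqrt\ell$. For any fixed $B$, it follows that $Q_\omega=O(K)$ outside an event of probability $e^{-BK}$. Choose $B$ large enough to absorb the factor $e^{O(K)}$. Outside a set of $\nu$-probability $o(1/K)$, the conditional problem is then uniformly regular of order $K$.

*Step 3: local convergence.* We have $p=\int p_\omega\,d\nu(\omega)$ and $p_\omega\le1/2$. The vector $(Z_j)$ has a log-concave density because $\gamma\ge1$. The set $\{(z,x):\|\sum z_j\psi_j\|^2\le x\}$ is convex. Hence $p_\omega$ is log-concave by (T4).

For the good $\omega$ of Step 2, Lemma 6 and (T4) show that $p_\omega$ is uniformly within $o(K^{-1/2})$ of a normal density with variance of order $K$. The remaining $\omega$ contribute $o(1/K)$. Therefore $y\mapsto\tau p(x_0+\tau y)$ is uniformly within $o(1)$ of a function with bounded Lipschitz constant.

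By Step 1, its averages over intervals of any fixed length converge uniformly to those of $\phi$. Letting the length tend to zero proves the lemma. ∎

**Proof of Theorem 1.** Let $\Psi_U$ and $\Psi_V$ be the distribution functions of $U$ and $V$. By (10) and Lemma 7,

$$
\Psi_V(x_0)\sim(\pi\tau^2/2)^{-1/2}e^{x_0/2+\Phi(1)}. \tag{11}
$$

Moreover, $\Psi_V(x_0+y)/\Psi_V(x_0)$ tends to $e^{y/2}$ for fixed $y$, and is $O(e^{y/2})$ uniformly in $y$.

We transfer (11) to $U$. Since $x_0^2/A\to0$, the variable $Y=x_0(A^2/Z^2-1)$ tends to zero in probability. For fixed $\eta>0$, independence of $U$ and $Z$ gives

$$
\Psi_U(x_0)\Pr(x_0Z^2/A^2\le x_0+\eta)\le\Psi_V(x_0+\eta),
$$

and the probability on the left tends to one. In the other direction, (7) gives

$$
\begin{aligned}
\Psi_V(x_0-\eta)&=E\,\Psi_U\{(x_0-\eta)A^2/Z^2\}\\
&\le\Psi_U(x_0)+O(1)\Psi_V(x_0)\,E[e^{Y/2};Y>\eta,\,Z\ge A/2]+\Pr(Z<A/2).
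\end{aligned}
$$

On the indicated event, $Y\le6x_0(1-Z/A)$. Since $Ee^{t(A-Z)}\le e^{At^2/2}$ for $t\ge0$, the last expectation is $o(1)$ by Cauchy–Schwarz. Also, $\Pr(Z<A/2)\le e^{-A/8}=o(\Psi_V(x_0))$, because $\Lambda_M=o(A)$. Letting $\eta\to0$ gives $\Psi_U(x_0)\sim\Psi_V(x_0)$.

Formula (11) also holds for $\|G+b\|^2$. In that case (10) is itself log-concave, so Step 1 and (T4) suffice.

Finally, let $x=x_0+o(K)$. There is $z\to1$ with $\Phi'(z)=-x/2$. Replace $\psi$ by $\sqrt z\,\psi$. The assumptions still hold, and the new value of $x_0$ is $zx$. Both probabilities in (i) are therefore asymptotic to $(\pi\tau^2/2)^{-1/2}e^{zx/2+\Phi(z)}$. Taylor's formula gives

$$
zx/2+\Phi(z)=x/2+\Phi(1)-(1+o(1))\frac{(x-x_0)^2}{2\tau^2},
$$

which proves (ii). ∎

### A.3 Proof of Theorem 2

On a compact space, a continuous characteristic kernel metrizes weak convergence. Since $H$ lies in the weak support of the prior, $\Pi(B_\delta)>0$.

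Let $O$ be the set of tuples with distinct entries. By the Pólya urn scheme, the prior predictive law restricted to $O$ is $H^n/c_{a,n}$. Disintegrating the joint law of $(F,X_{1:n})$ in both orders gives

$$
\int f\,RB_{a,\delta}\,dH^n=c_{a,n}\,E\Big[\int_Of\,dF^n\ \Big|\ F\in B_\delta\Big].
$$

The bounded function $f1_O$ is continuous $H^n$-almost everywhere. Hence $\int_Of\,dF^n\to\int f\,dH^n$ uniformly over $F\in B_\delta$ as $\delta\to0$. ∎

### A.4 Proof of Theorem 3

Put $A=a+n$, $q=gK$, $C_0=\Sigma/\lambda$ and $M_0=I+C_0$. Since $g\gtrsim K^{-1/2}$, we have $K\lesssim q^2$ and $\kappa K/n\lesssim\varepsilon_n$.

*Step 1: moments.* Suppose $n\chi^2=O(K)$. Since $E_H\zeta\otimes\zeta=W\preceq I$, Cauchy–Schwarz gives

$$
|E_P\|\zeta\|^2-N_1|^2\le\kappa N_1\chi^2,\qquad\|E_P\zeta\otimes\zeta-W\|_{HS}^2\le\kappa\chi^2.
$$

Also $E_P\zeta\otimes\zeta\preceq BW$. In the Hoeffding decomposition of $T_n$, the diagonal, linear and degenerate parts have variances $O(\kappa K/n)$, $O(n\rho^2)$ and $O(N_2)$. Thus

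$$
E_PT_n=N_1+(n-1)\rho^2+o(\sqrt K),\qquad\operatorname{Var}_PT_n\lesssim K+n\rho^2. \tag{12}
$$

The same holds for $T_n'$, with $N_1$ replaced by $N_1-N_2$ and $\rho^2$ by a number no larger. This proves the last assertion of (i).

Let $\Delta=A^{-1}\sum_i\{\zeta(X_i)\otimes\zeta(X_i)-W\}$. The same bounds give

$$
E\|\Delta\|_{HS}^2\lesssim g\kappa K/A,\qquad E(\operatorname{tr}\Delta)^2\lesssim q\kappa K/A,
$$

and therefore

$$
E\{q^2\|\Delta\|_{HS}^2+(\operatorname{tr}\Delta)^2\}\lesssim\varepsilon_n. \tag{13}
$$

*Step 2: the posterior.* This step is deterministic. Consider any sequence of samples with $T_n=O(K)$ and $q\|\Delta\|_{HS}+|\operatorname{tr}\Delta|\to0$.

Take $\alpha=aH+\sum\delta_{X_i}$ and $\psi=\varphi/\sqrt{A\lambda}$. Then $B_\delta=\{U\le R\}$, and

$$
M=M_0^{1/2}(I+\Delta)M_0^{1/2},\qquad\|M_0^{-1/2}b\|^2=gT_n,\qquad\|M_0^{-1}b\|^2=gT_n'.
$$

Expand in $\Delta$, using $M_0^{-1}=I-W$ and $|\operatorname{tr}W\Delta|\le\sqrt{N_2}\,\|\Delta\|_{HS}\to0$. We obtain

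$$
\Lambda_M=\Lambda+o(1),\qquad Q=gT_n+o(1),\qquad D=N_1+o(1),
$$

$$
x_0=N_1+gT_n'+o(1),\qquad\tau^2=2N_2(1+o(1))+O(q),\qquad\ell\lesssim\kappa/A.
$$

Moreover, $C$ eventually has $K$ eigenvalues above $1/2$. The sequence is regular, and (4) implies (2). Also,

$$
R-x_0=-g(T_n'-N_1+N_2)+o(1).
$$

If $g\to0$, this is $o(K)$, and Theorem 1 gives

$$
\log\Pi(B_\delta\mid X_{1:n})=\frac{R-\Lambda-gT_n-\log(\pi N_2)}2-\frac{g^2(T_n'-N_1+N_2)^2}{4N_2}+o(g^2K). \tag{14}
$$

*Step 3: the prior and part (i).* Take $\alpha=aH$ and $\psi=\varphi/\sqrt{a\lambda}$. Then $b=0$, $C=C_0$, $x_0=N_1$ and $B_\delta=\{U\le(1-g)R\}$. When $g\to0$, we have $(1-g)R-N_1\sim-gN_2$. Theorem 1 gives

$$
\log\Pi(B_\delta)=\frac{(1-g)R-\Lambda-\log(\pi N_2)}2-\frac{g^2N_2}4+o(g^2K). \tag{15}
$$

Subtract (15) from (14). By (12) and (13), the result holds in probability, which is (5).

*Step 4: part (ii).* Use the posterior scaling of $\psi$. Choose $v$ as a positive multiple of $M_0^{-1}E_P\psi$ with $\langle v,M_0v\rangle=q$, and put $u=\langle v,\psi\rangle$. Then

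$$
\int u\,dH=0,\qquad\|v\|^2+A\int u^2dH=q,\qquad nE_Pu=q\sqrt{n\rho^2/K},
$$

and $\sup|u|\le\sqrt{\kappa q/A}=o(g)$.

By (7), $\Pi(B_\delta\mid X_{1:n})\le2e^{R/2}E(e^{-V/2}\mid X_{1:n})$. Write $\Gamma=\Gamma_0+\sum E_i\delta_{X_i}$, where $\Gamma_0$ has shape $aH$ and the $E_i$ are standard exponentials. Apply (9), condition on the $E_i$, and tilt $\Gamma_0$ by $u$.

The tilted covariance is at least $(1-O(g))C_0$, so the corresponding log-determinant is at least $\Lambda-O(q)$. Lemma 5(i) is uniform in the shift. Applying it and then integrating the $E_i$ gives

$$
E(e^{-V/2}\mid X_{1:n})\le\exp\Big\{-\frac\Lambda2+O(q)+\frac{\|v\|^2}2-a\int\log(1+u)\,dH\Big\}\prod_i\frac1{1+u(X_i)}.
$$

Now $-\int\log(1+u)dH\le\int u^2dH$ and $E_P(1+u)^{-1}\le\exp(-E_Pu+B\int u^2dH)$. Dividing by (15) yields

$$
E_PRB_{a,\delta}\le\exp\{O(q)-q\sqrt{n\rho^2/K}\},
$$

which proves (ii).

*Step 5: part (iii).* Here (12) gives $T_n=N_1+o_P(K)$ and $R-x_0=o_P(K)$. By Step 2 and Theorem 1,

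$$
\log\Pi(B_\delta\mid X_{1:n})=(R-\Lambda-gN_1)/2+o_P(K).
$$

For the prior, put $z=1/(1-g)$. Then (7) and Lemma 5(i) give $\Pi(B_\delta)\lesssim e^{R/2}\det(I+zC_0)^{-1/2}$. Since $1+(z-1)w\ge z^w$ for $w\in[0,1]$,

$$
\log\det(I+zC_0)\ge\Lambda+N_1\log z\ge\Lambda+N_1(g+g^2/2).
$$

Combining these bounds proves (iii). ∎

### A.5 Proof of Theorem 4

**Lemma 8.** *Let $\lambda=\lambda(J)$ and $J\to\infty$. Then $K\asymp N_1\asymp J^d$, and*

*i. for the Gaussian kernel, $\kappa\lesssim J^{2d}$ and $\Lambda\lesssim J^{d+1}\log J$,*

*ii. for the Matérn kernel, $\kappa+\Lambda\lesssim J^d$,*

*iii. there is $B_2$ such that $\rho^2\asymp\chi^2\asymp\|p-h\|_2^2$ on $\mathcal P(s,L,B_2J^{-s})$.*

**Proof.** Put $f=p-h$, so that $\chi^2\asymp\|f\|_2^2$. We have

$$
\|\zeta(x)\|^2=\sup_{v\in\mathcal H_k}\frac{\{v(x)-E_Hv\}^2}{\operatorname{Var}_Hv+\lambda\|v\|_k^2},\qquad
\rho^2=\sup_{v\in\mathcal H_k}\frac{(\int vf)^2}{\operatorname{Var}_Hv+\lambda\|v\|_k^2}.
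$$

For (iii), it is therefore enough to find $v$ with

$$
\|f-v\|_2\le\|f\|_2/2,\qquad\lambda\|v\|_k^2\lesssim\|f\|_2^2. \tag{16}
$$

*Gaussian kernel.* A directional derivative of order $j$ of $x\mapsto k(x,\cdot)$ has squared norm $(2j-1)!!\,\sigma^{-2j}$. The Taylor polynomial of degree below $2J$ thus has squared error at most $B^J/(2J)!\le\lambda$ on the cube.

Hence $\varphi$ lies within $\sqrt\lambda$ of a subspace of dimension at most $(2J)^d+1$. The eigenvalues of $\Sigma$ beyond this index sum to at most $\lambda$. This gives the upper bounds on $N_1$ and $\Lambda$.

Likewise, $v-E_Hv$ is uniformly within $\sqrt\lambda\|v\|_k$ of a polynomial $\varpi$ of degree below $2J$. Expansion in Legendre polynomials gives $\|\varpi\|_\infty\le(2J)^d\|\varpi\|_2$. This bounds $\kappa$.

For the lower bounds, let $\mathcal E$ consist of the functions $v=e^{-\|x\|^2/2\sigma^2}\sum_ic_ix^i$ whose multi-indices have entries at most $J/(2d)$. Their norms are $\|v\|_k^2=\sum_ic_i^2\,i!\,\sigma^{2|i|}$ (Steinwart et al., 2006). The Legendre expansion gives $|c_i|\le B^J\|v\|_2$, and $i!\le J^{J/2}$. Therefore $\lambda\|v\|_k^2=o(\|v\|_2^2)$ uniformly on $\mathcal E$.

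The min–max principle, applied to $\{v\in\mathcal E:E_Hv=0\}$, gives $K\ge\dim\mathcal E-1\gtrsim J^d$. Jackson's theorem, applied to $e^{\|x\|^2/2\sigma^2}f$, gives $v\in\mathcal E$ with $\|f-v\|_2\lesssim LJ^{-s}$. This proves (16).

*Matérn kernel.* Here $\lambda_j\asymp j^{-2\beta/d}$ (Edmunds and Triebel, 1996), so $K\asymp N_1\asymp\Lambda\asymp J^d$. The Sobolev inequality

$$
\|v\|_\infty^2\lesssim J^d\big(\|v\|_2^2+J^{-2\beta}\|v\|_{W^{\beta,2}}^2\big),
$$

applied to $v-E_Hv$, bounds $\kappa$.

For (16), extend $f$ to $\mathbb R^d$ by an operator bounded on both $L^2$ and $W^{s,2}$, and remove the frequencies above $J$. The result $v$ satisfies $\|f-v\|_2\lesssim LJ^{-s}$ and $\|v\|_k\lesssim J^\beta\|f\|_2$. ∎

**Proof of Theorem 4.** Write $c_n=c$ in (i) and $c_n=c\sqrt{\log\log n}$ in (ii). Then $g\asymp c_n/\sqrt K$. By Lemma 8,

$$
\varepsilon_n\lesssim\frac{c_n^4}{n}\times
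\begin{cases}J^{5d/2+1}\log J+J^{3d}&\text{(Gaussian)},\\ J^{2d}&\text{(Matérn)}.\end{cases}
$$

The definition of $s_*$ makes this at most a negative power of $n$, uniformly over the values of $J$ used. Since $s>d/2$, the ratios $dP/dH$ are uniformly bounded. Theorem 3 therefore applies.

*Type I error in (i).* Under $H$, formula (5) shows that, outside an event of vanishing probability, $RB\le1$ implies

$$
T_n-N_1\ge gN_1/3\gtrsim c_n\sqrt K. \tag{17}
$$

By (12) and Chebyshev's inequality, this has probability $O(c^{-2})$.

*Type I error in (ii).* For each $J$, consider the event

$$
q^2\|\Delta\|_{HS}^2+(\operatorname{tr}\Delta)^2\le\sqrt{\varepsilon_n},\qquad
|T_n-N_1|+|T_n'-N_1+N_2|\le K^{3/4}.
$$

By (12) and (13), it fails with polynomially small probability. There are $O(\log n)$ values of $J$, so these events hold simultaneously with probability tending to one. The derivation of (14) was deterministic. Rejection on these events therefore implies (17) for some $J$.

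The diagonal part of $T_n$ is within $\sqrt K$ of $N_1$, except with probability $O(\kappa/n)$. The rest is a canonical U-statistic with kernel $\langle\zeta(x),\zeta(y)\rangle/n$. The inequality of Giné, Latała and Zinn (2000, Theorem 3.3) bounds it, with probability $1-O(e^{-t})$, by a constant times

$$
\sqrt{N_2t}+\|W\|\,t+\sqrt{\kappa/n}\;t^{3/2}+\kappa t^2/n .
$$

Take $t=2\log\log n$. For large $c$, (17) then has probability $O((\log n)^{-2})$. A union bound completes this case.

*Type II errors.* In (ii), use the grid value $J$ within a factor of two below $n_*^{2/(4s+d)}$. In both parts, for large $B$, Lemma 8(iii) gives

$$
n\chi^2\asymp n\rho^2\gtrsim B^2(c_n/c)\sqrt K.
$$

If $n\rho^2\ge B_1K$, Theorem 3(ii) and Markov's inequality give $\Pr_P(RB>1)\to0$.

Otherwise $n\chi^2=O(K)$, and (5) applies. Outside an event of vanishing probability, $RB>1$ implies $T_n-N_1\le2gN_1\lesssim c_n\sqrt K$. When $B^2$ is a large multiple of $c$, (12) bounds this probability by

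$$
O\Big(\frac{K+n\rho^2}{(n\rho^2)^2}\Big)=O\big(B^{-4}(c/c_n)^2\big)+o(1).
$$

This proves (i) and (ii).

*Part (iii).* Recentring replaces $\zeta$ by $\zeta-\bar\zeta$, where $\bar\zeta$ is the average over the simulated sample. Since $E\|\bar\zeta\|^2=N_1/m$, we have $E(Aq\|\bar\zeta\|^2)\lesssim K^2/n\lesssim\varepsilon_n$. Outside an event of probability $O(\sqrt{\varepsilon_n})$, therefore, $Aq\|\bar\zeta\|^2\le\sqrt{\varepsilon_n}$. Condition on a simulated sample for which this holds for every $J$ used.

In Steps 2 and 3 of Section A.4, the vector $M_0^{-1/2}b$ changes by $o(q^{-1/2})$. The operator $M_0^{-1/2}CM_0^{-1/2}$ changes by $o(1/q)$ in trace norm. Hence $\Lambda_M$, $D$, $Q$ and $x_0$ change by $o(1)$, and $\tau^2$ changes by $o(K)$. Formulas (14) and (15) remain valid.

In Step 4, keep the same $v$. The function $u$ changes by a constant of size $o(1/A)$. The covariance lower bound persists, because a second moment about any centre dominates the covariance. The preceding error bounds thus apply unchanged.

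*Part (iv).* Let $w$ be a nonzero smooth function supported inside the cube. Put $t=n^{\epsilon/(2s)}$ and

$$
p_n=h+c\,t^{-s-1}\,\partial_1\{w(x)\sin(tx_1)\}.
$$

For small $c$ and large $n$, this is a density with $\|p_n-h\|_{W^{s,2}}\le L$ and $\|p_n-h\|_2\asymp n^{-\epsilon/2}$.

Derivatives of each fixed order are uniformly bounded on the unit ball of the Gaussian $\mathcal H_k$. Repeated integration by parts gives $\mathrm{MMD}(P_n,H)=O(t^{-j})$ for every $j$. In particular, $\mathrm{MMD}(P_n,H)=o(n^{-1/2})$.

Since $p_n\to h$ uniformly, we can couple $X_i\sim P_n$ with $X_i'\sim H$, independently over $i$, so that $\Pr(X_i\ne X_i')\to0$. Then

$$
E\Big\|n^{-1/2}\sum_i\{\varphi(X_i)-\varphi(X_i')\}\Big\|^2\lesssim\Pr(X_1\ne X_1')+n\,\mathrm{MMD}^2(P_n,H)\to0.
$$

Thus $n$ times the empirical $\mathrm{MMD}^2$ has the same continuous limit law under $P_n$ as under $H$, and the power tends to the level. ∎
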